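# Information Bottlenecks Count Soft Equivariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry and information parsimony have been proposed to be dual to each other. We prove a quantitative form of this duality for discrete channels. Scramble a channel's input and output with a pair of permutations drawn from a given set, and grade the set by the mutual information that survives. We show that the size of the largest set of each grade is given by the Symmetric Information Bottleneck, and the size of the largest *group* by its deterministic version. This holds at all rates, for a single use of any channel with uniform marginals on $n$ symbols, once its noise exceeds a multiple of $\log\log n$ nats. Noise of this order is necessary, and for groups we find the exact threshold. Without any noise assumption, we describe near-largest groups explicitly: they correspond to separate compressions of the input and output together with one joint bit. Finally, a noisy channel with many soft equivariances is close to a channel with almost as many exact ones, although a single soft equivariance need not come from any nearby exact one.

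## 1. Introduction

Charvin, Catenacci Volpi and Polani (2023) put forward a two-way principle: structure in a system should allow informational savings, and informational savings should reveal structure. They introduced the Intertwining Information Bottleneck (IIB), a joint compression of a channel's input and output, and showed that its lossless solution characterises exact equivariances when the output is uniform. They also proposed to grade *soft* equivariances by the mutual information that a compression preserves. This continues a line of work linking the Information Bottleneck (IB) of Tishby et al. (2000) to invariance (Achille and Soatto, 2018), and was developed further by Charvin et al. (2024).

These results say which transformations a given compression ignores. They leave open how much symmetry a given amount of compression is worth. We determine this exchange rate, in both directions. For noisy channels the answer is the Symmetric IB of Slonim et al. (2006), which compresses the input and the output *separately*. This is unexpected, since an equivariance may coordinate its two permutations in any way. The result also gives the Symmetric IB an exact operational meaning, whereas in block coding it arises as an inner bound (Pichler et al., 2022; Dikshtein et al., 2022).

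The closest earlier results concern special families of permutations. Entropy is the normalised log-index of the subgroup preserving each class of a partition (Chan and Yeung, 2002). Mutual information is the large deviation rate of a random permutation viewed at a fixed resolution (Trashorras, 2008; Kenyon et al., 2020). Here the family is arbitrary, the channel has no limiting shape, and rates may grow like $\log n$. The proportion of permutations that are approximate automorphisms has also been studied for networks (*Approximate symmetries in complex networks*, 2026). Our main tool is a variant of correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012; Jain et al., 2019), organised like the decompositions of Göös et al. (2017) and Austin (2018).

**Assumptions and notations.** The alphabets $\mathcal X,\mathcal Y$ have sizes $n\ge m$, with $n\geq3$; the case $n<m$ is symmetric. The distribution $p$ of $(X,Y)$ has uniform marginals and need not have full support. We write $u$ for the uniform distribution on $\mathcal X\times\mathcal Y$, and measure noise by
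$$\zeta:=\max_{x,y}p(x|y).$$
The group $\mathfrak S:=\mathrm{Bij}(\mathcal X)\times\mathrm{Bij}(\mathcal Y)$ acts on distributions by push-forward. A pair $g=(\sigma,\tau)$ is an exact equivariance of $p(Y|X)$ precisely when $gp=p$. Logarithms are natural, and $D$ is the Kullback–Leibler divergence. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

## 2. The Symmetric Information Bottleneck and soft equivariances

**Definition 1.** Let $\Sigma\subseteq\mathfrak S$ be non-empty, and let $g=(\sigma,\tau)$ be uniform on $\Sigma$ and independent of $(X,Y)$. The *rarity* and the *granularity* of $\Sigma$ are
$$R_\Sigma:=\frac1n\log\frac{|\mathfrak S|}{|\Sigma|},\qquad I_\Sigma:=I(\sigma X;\tau Y).$$

Let $\kappa_\Sigma$ be the channel $(x,y)\mapsto(\sigma x,\tau y)$. Since $\kappa_\Sigma u=u$, we have $I_\Sigma=D(\kappa_\Sigma p\|\kappa_\Sigma u)$, which is the quantity constrained in the IIB. Moreover,
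$$I(X;Y)-I_\Sigma=\mathbb E\,D(gp\|\kappa_\Sigma p)=\min_q\mathbb E\,D(gp\|q).\tag{1}$$
Thus $\Sigma$ loses no information if and only if it lies in a coset of the equivariance group. For a subgroup $G$, the loss (1) is the divergence from $p$ to the nearest $G$-invariant distribution.

Now consider encoders $\mu(T_X|X)$ and $\eta(T_Y|Y)$ with finite output alphabets, applied independently. Their *rate* and *relevance* are
$$r:=I(X;T_X)+\frac mn I(Y;T_Y),\qquad \lambda:=I(T_X;T_Y).\tag{2}$$
For $m=n$, minimising $r$ at given $\lambda$ is the Symmetric IB. When $m\log m=o(n)$, the second term of $r$ is negligible, and we obtain the classic IB. For deterministic encoders the informations in $r$ become entropies, as in the deterministic IB of Strouse and Schwab (2017).

We compare four subsets of the plane:

- $\mathcal S$, the pairs $(R_\Sigma,I_\Sigma)$ of all non-empty sets;
- $\mathcal G$, those of subgroups;
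- $\mathcal B$, the pairs $(r,\lambda)$ of all encoders;
- $\mathcal D$, those of deterministic encoders.

Two such regions are *$\delta$-equivalent* if every point $(R,\lambda)$ of either one is matched by a point $(R',\lambda')$ of the other with
$$R'\le R+\delta(1+R),\qquad \lambda'\ge\lambda-\delta(1+\lambda).\tag{3}$$

**Theorem 2.** *For every $p$ with uniform marginals:*

*(i) $\mathcal S$ and $\mathcal B$ are $\delta$-equivalent for $\delta=C\big((\zeta\log^2n)^{1/3}+1/\log n\big)$.*

*(ii) $\mathcal G$ and $\mathcal D$ are $\delta$-equivalent for $\delta=C\big((\zeta\log n)^{1/2}+1/\log n\big)$.*

**Proof.** See Appendix B. ∎

Write $r^*(\lambda)$ for the least rate that achieves relevance $\lambda$. Up to the errors (3), part (i) reads
$$\max\{|\Sigma|:\ I_\Sigma\ge\lambda\}\;=\;n!\,m!\;e^{-n\,r^*(\lambda)}.$$
Intuitively, each nat that the bottleneck saves multiplies the number of soft equivariances by $e^n$, and at this scale they have no other source. The errors vanish as soon as the conditional min-entropy $\log(1/\zeta)$ exceeds $2\log\log n$ by a diverging amount. For comparison, its largest possible value is $\log n$.

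Non-uniform marginals are reached by splitting symbols. Given a finite pair $(A,B)$ with rational marginals, split each symbol into equiprobable copies so that both alphabets have size $n$. Then $\zeta$ is of order $1/n$. The function $r^*$ is unchanged, because averaging an encoder over copies keeps its relevance and cannot increase its rate. Hence, at its continuity points in $(0,I(A;B))$, the Symmetric IB curve of $(A,B)$ is exactly the limit of $\min\{R_\Sigma:I_\Sigma\ge\lambda\}$.

The theorem also counts transformations that are soft *individually*. By (1), the set of all $g$ with $D(gp\|p)\le\varepsilon$ loses at most $\varepsilon$. Conversely, suppose $\Sigma$ loses at most $\varepsilon$. Since $\|\sqrt a-\sqrt b\|_2^2\le D(a\|b)$, independent $g,g'\in\Sigma$ satisfy $\mathbb E\|\sqrt{gp}-\sqrt{g'p}\|_2^2\le2\varepsilon$. So at least half of the elements of some translate of $\Sigma$ satisfy $\|\sqrt{gp}-\sqrt p\|_2^2\le4\varepsilon$. Up to the errors (3), the proportion $\exp(-n\,r^*(I(X;Y)-\varepsilon))$ is therefore an upper bound for the first kind of soft equivariance and a lower bound for the second.

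Some noise is necessary. Take $m=n$, fix $c>0$, and let
$$p(y|x)=\frac{1-w}{n}+w\,\mathbf 1_{y=x},\qquad w=\frac c{\log n}.$$
Then $\zeta\log n\to c$ and $I(X;Y)\to c$. The group of pairs $(\sigma,\sigma)$ has rarity at most $\log n$ and loses nothing. On the other hand, convexity and data processing give, for all encoders,
$$I(T_X;T_Y)\le w\min\{I(X;T_X),I(Y;T_Y)\}\le wr/2 .$$
For large $n$, both equivalences therefore fail for any fixed $\delta<c/(3c+2)$. The condition $\zeta\log n\to0$ in (ii) is thus sharp. We do not know whether it also suffices in (i).

## 3. Towards low-noise channels and exact equivariances

In the last example, the input and output permutations are tied together symbol by symbol. For groups, this is essentially the only way to beat separate compression.

**Definition 3.** Partition $\Omega:=\mathcal X\sqcup\mathcal Y$ into *cells*, and group the cells into *families*. Identify each cell of a family with a common template, by a bijection that distinguishes inputs from outputs. The associated *cellular group* consists of all permutations of the cells within their families, acting on $\Omega$ through these identifications.

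The term is borrowed from model theory (Schmerl, 1990). The orbit of $(x,y)$ under a cellular group is specified by three data: the orbit of $x$, the orbit of $y$, and one bit saying whether $x$ and $y$ share a cell.

**Theorem 4.** *For every subgroup $G\le\mathfrak S$ there is a cellular group $H$ such that each $H$-orbit on $\mathcal X\times\mathcal Y$ lies in a $G$-orbit, and*
$$R_H\le R_G+C\,\frac{\log\log n}{\log n}\,(1+R_G).$$
*In particular $I_H\ge I_G$ for every $p$, with no assumption on the noise. If $G$ is the exact equivariance group of $p$, then $H\le G$.*

**Proof.** See Appendix C. ∎

So for every channel, the region $\mathcal G$ is asymptotically attained by two separate compressions and a single intertwining bit. Related structures appear in the classification of subgroups of small index (Dixon and Mortimer, 1996, §5.2) and of slowly growing graph classes (Balogh et al., 2000). Our proof uses neither.

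Charvin et al. (2023) asked whether exact equivariances remain soft ones after the channel is perturbed. The duality lets us address the reverse question, of whether soft equivariances come from exact ones of a nearby channel.

**Theorem 5.** *Let $\delta$ be as in Theorem 2(i), with a suitable constant. For every non-empty $\Sigma\subseteq\mathfrak S$ there is a subgroup $G$ with*
$$I_G\ge I_\Sigma-\delta(1+I_\Sigma),\qquad R_G\le R'+2\log(1+R')+C,$$
*where $R':=R_\Sigma+\delta(1+R_\Sigma)$. The distribution $q=\kappa_Gp$ has $G$ among its exact equivariances, and $D(p\|q)=I(X;Y)-I_G$.*

**Proof.** See Appendix D. ∎

The theorem preserves the *amount* of symmetry. One cannot ask it to preserve the transformations themselves.

**Proposition 6.** *For every $\varepsilon>0$ there is a fully supported $p$ with uniform marginals such that:*

*(i) some $g\in\mathfrak S$ moves every symbol and satisfies $\|gp-p\|_1\le\varepsilon$;*

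*(ii) if $\|q-p\|_1\le1/100$ and $(\sigma,\tau)q=q$, then $\sigma$ and $\tau$ each fix more than $90\%$ of the symbols.*

**Proof.** See Appendix D. ∎

To summarise, stochastic bottlenecks measure the soft symmetry of a noisy channel, and deterministic bottlenecks measure the exact symmetry of its neighbours. For discovery, this reduces the search for a near-largest soft equivariance group to a clustering problem: solve the deterministic version of (2), then permute freely within clusters. The reduction concerns the exponential scale. Groups of size $e^{o(n)}$, such as translation groups, fall within its error terms.

## References

A. Achille and S. Soatto. Emergence of invariance and disentanglement in deep representations. *JMLR* 19, 2018.

*Approximate symmetries in complex networks.* arXiv:2612.16632, 2026.

T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128, 2018.

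J. Balogh, B. Bollobás and D. Weinreich. The speed of hereditary properties of graphs. *J. Combin. Theory B* 79, 2000.

T. H. Chan and R. W. Yeung. On a relation between information inequalities and group theory. *IEEE Trans. Inf. Theory* 48, 2002.

H. Charvin, N. Catenacci Volpi and D. Polani. Towards information theory-based discovery of equivariances. *NeurReps Workshop*, 2023.

H. Charvin, N. Catenacci Volpi and D. Polani. An informational parsimony perspective on symmetry-based structure extraction. arXiv:2412.08954, 2024.

M. Dikshtein, O. Ordentlich and S. Shamai. The double-sided information bottleneck function. *Entropy* 24, 2022.

J. D. Dixon and B. Mortimer. *Permutation Groups.* Springer, 1996.

M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding. *STOC*, 2019.

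R. Kenyon, D. Král', C. Radin and P. Winkler. Permutations with fixed pattern densities. *Random Struct. Algorithms* 56, 2020.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

G. Pichler, P. Piantanida and G. Matz. Distributed information-theoretic clustering. *Information and Inference* 11, 2022.

J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory A* 77, 1997.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

J. H. Schmerl. Coinductive $\aleph_0$-categorical theories. *J. Symbolic Logic* 55, 1990.

N. Slonim, N. Friedman and N. Tishby. Multivariate information bottleneck. *Neural Computation* 18, 2006.

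D. J. Strouse and D. J. Schwab. The deterministic information bottleneck. *Neural Computation* 29, 2017.

N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.

J. Trashorras. Large deviations for symmetrised empirical measures. *J. Theoret. Probab.* 21, 2008.

## Appendix A. Relation between sets of transformations and encoders

**Notations.** We assume throughout that $n$ is large. For bounded $n$, Theorems 2 and 5 hold with $\delta\ge1$, as all four regions contain $(0,0)$, and Theorem 4 holds with the trivial group.

For $\omega\in\Omega$, let $n_\omega\in\{n,m\}$ be the size of its alphabet. Note that $\log n_\omega\ge\frac12\log n$ for all but at most $\sqrt n$ points $\omega$.

A set $\Sigma$ defines doubly stochastic encoders $\mu_\Sigma(x'|x):=\mathbb P(\sigma x=x')$ and $\eta_\Sigma(y'|y):=\mathbb P(\tau y=y')$. Their rate $r_\Sigma$ satisfies
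$$n\,r_\Sigma=\sum_{\omega\in\Omega}\big(\log n_\omega-H(g\omega)\big).\tag{4}$$

**Lemma 7.** *We have $r_\Sigma\le R_\Sigma+2$, and also $r_\Sigma\le R_\Sigma+C(1+R_\Sigma)/\log n$.*

**Proof.** The first bound follows from $\log|\Sigma|\le\sum_\omega H(g\omega)$ and $\log k!\ge k\log k-k$.

For the second we follow Radhakrishnan (1997). Give the points $x$ independent uniform times in $[0,1]$, and reveal the values $\sigma x$ in decreasing order of time. Let $A_x$ be the set of values still unused at the turn of $x$, and put $\mu_x:=\mu_\Sigma(\cdot|x)$. The chain rule, and Gibbs' inequality against $\mu_x$ conditioned on $A_x$, give
$$H(\sigma)\le\sum_x\big(H(\sigma x)+\mathbb E\log\mu_x(A_x)\big).$$
Put $a_x:=\mu_x(\sigma x)$. Given $\sigma$ and the time $t$ of $x$, the mean of $\mu_x(A_x)$ is $a_x+(1-a_x)t$. Also
$$\int_0^1\log(a+(1-a)t)\,dt=-1+\frac{a\log(1/a)}{1-a}\le-1+\sqrt a .$$
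By Jensen's inequality, $H(\sigma)\le\sum_x(H(\sigma x)-1+\mathbb E\sqrt{a_x})$. The same holds for $\tau$. Since $\log|\Sigma|\le H(\sigma)+H(\tau)$, we get
$$n\,r_\Sigma\le nR_\Sigma+\sum_\omega\mathbb E\sqrt{a_\omega}.$$

Suppose $n_\omega\ge\sqrt n$. Distinguishing whether $a_\omega\le n_\omega^{-1/2}$ gives
$$\sqrt{a_\omega}\le n^{-1/8}+\frac{4\log_+(n_\omega a_\omega)}{\log n}.$$
Moreover $\mathbb E\log_+(n_\omega a_\omega)\le\log n_\omega-H(g\omega)+1$, because $z\log(1/z)\le1$. The other points contribute at most $\sqrt n$ in total. Summing, and using (4) and the first bound, finishes the proof. ∎

The next lemma says that a small increase in rarity makes the images of most pairs of symbols nearly independent.

**Lemma 8.** *Let $0<\theta\le1/6$. Every non-empty $\Sigma$ has a non-empty subset $\Sigma_0$ with*
$$R_{\Sigma_0}\le R_\Sigma+14\theta(1+R_\Sigma)\tag{5}$$
*such that, for $g$ uniform on $\Sigma_0$ and every $\omega\in\Omega$,*
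$$\sum_{\omega'\in\Omega}I(g\omega;g\omega')\le\frac{\log n}{\theta}.\tag{6}$$
*If $\Sigma$ is a group, then $\Sigma_0$ can be taken to be a subgroup whose orbits on $\Omega$ have size $1$ or greater than $n^\theta$.*

**Proof.** Let $F(\Sigma')$ be the number of $\omega$ for which $g\omega$ is constant over $g\in\Sigma'$. Choose $\Sigma_0$ to maximise
$$\Psi(\Sigma'):=\log|\Sigma'|+\theta\,n\,r_{\Sigma'}+\theta F(\Sigma')\log n$$
over non-empty subsets of $\Sigma$, or over subgroups in the group case.

By (4), $F(\Sigma_0)\log n\le2n\,r_{\Sigma_0}+n$. Since $\Psi(\Sigma_0)\ge\log|\Sigma|$, Lemma 7 gives $R_{\Sigma_0}-R_\Sigma\le\theta(3R_{\Sigma_0}+7)$. This implies (5).

Next, split $\Sigma_0$ into fibres according to the value of $g\omega$. No fibre has a larger $\Psi$ than $\Sigma_0$. In the group case, this is because each fibre is a left coset of the stabiliser of $\omega$, and has the same $\Psi$ as that subgroup. Average over the fibres, weighted by size. The term $\log|\Sigma'|$ decreases by $H(g\omega)\le\log n$. The term $n\,r_{\Sigma'}$ increases by the left side of (6). The term $F$ does not decrease. This proves (6).

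Finally, suppose the subgroup $\Sigma_0$ has an orbit of size $s$ with $2\le s\le n^\theta$. The pointwise stabiliser of this orbit has index at most $s!<n^{\theta s}$. Passing to it increases $F$ by at least $s$ and does not decrease $r$, which contradicts maximality. ∎

For $\Sigma_0$ as in the lemma, put $a:=\kappa_{\Sigma_0}p$ and $b:=(\mu_{\Sigma_0}\otimes\eta_{\Sigma_0})p$. Joint convexity of $D$, the bound $p(x,y)\le\zeta/m$, and (6) give
$$D(a\|b)\le\sum_{x,y}p(x,y)\,I(\sigma x;\tau y)\le\frac{\zeta\log n}{\theta}.\tag{7}$$

## Appendix B. Proof of Theorem 2

We use the Donsker–Varadhan inequality and its consequence
$$D(a\|b)\ \ge\ \mathbb E_af-\log\mathbb E_be^f\ \ge\ \mathbb E_af-\mathbb E_be^f+1.\tag{8}$$

### B.1. From bottlenecks to symmetries

Given deterministic encoders, let $G$ consist of all pairs that preserve every cluster. Its index is a product of two multinomial coefficients, so it is at most $e^{nH(T_X)+mH(T_Y)}$. Its orbits on $\mathcal X\times\mathcal Y$ are the products of clusters, so $I_G=I(T_X;T_Y)$. Thus $\mathcal G$ matches every point of $\mathcal D$ without error.

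Now take stochastic encoders $\mu,\eta$. If $m<\sqrt n$, first replace $\eta$ by the identity. This does not lower the relevance, and adds at most $n^{-1/2}\log n$ to the rate. Let $(r,\lambda)$ be the resulting rate and relevance.

Let $\alpha,\beta$ be the laws of $T_X,T_Y$, with null symbols deleted. Let $L$ be the density of $(T_X,T_Y)$ with respect to $\alpha\otimes\beta$. Since $p\le mu$, we have $L\le m$. Put $L':=(1-1/n)L+1/n$, which takes values in $[1/n,m]$. For words $s=(s_x)_{x\in\mathcal X}$ and $t=(t_y)_{y\in\mathcal Y}$ of bottleneck symbols, define
$$J(s,t):=\sum_{x,y}p(x,y)\log L'(s_x,t_y)-\sum_{x,y}u(x,y)L'(s_x,t_y)+1 .$$
Let $Q$ be the law under which all letters are independent, with $s_x\sim\mu(\cdot|x)$ and $t_y\sim\eta(\cdot|y)$. Put $\varepsilon_n:=Cn^{-1/4}\log n$.

**Lemma 9.** $Q(J\ge\lambda-\varepsilon_n)\ge9/10$.

**Proof.** The first sum in $J$ has mean $\mathbb E\log L'(T_X,T_Y)\ge\lambda+\log(1-1/n)$. Changing one $s_x$ changes it by at most $2(\log n)/n$, and changing one $t_y$ by at most $2(\log n)/m$. Either $m\ge\sqrt n$ or $t$ is deterministic. The Efron–Stein inequality therefore bounds its variance by $O(n^{-1/2}\log^2n)$.

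The second sum has mean $1$, even conditionally on any single letter, because $L'$ averages to $1$ in each variable. Its fluctuation is thus the average of the doubly centred versions of the variables $L'(s_x,t_y)$, and these are orthogonal. Its variance is at most $\mathbb E_{\alpha\otimes\beta}[L'^2]/(nm)\le1/n$. Chebyshev's inequality concludes. ∎

Let $Q_0:=\alpha^{\otimes n}\otimes\beta^{\otimes m}$. Under $Q$, the variable $\log(Q/Q_0)$ has mean $nr$ and is a sum of $n+m$ independent terms. Each term is at most $\log n$, and is below $-z$ with probability at most $e^{-z}$. The variance is therefore $O(n\log^2n)$, and $\log(Q/Q_0)\le n(r+\varepsilon_n)$ with probability at least $9/10$. Together with Lemma 9, this gives
$$Q_0(J\ge\lambda-\varepsilon_n)\ge\tfrac12e^{-n(r+\varepsilon_n)}.$$

The law $Q_0$ is invariant under permutations of the positions in each word. By averaging, there is a fixed pair $(s,t)$ for which
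$$\Sigma:=\{(\sigma,\tau):J(s\circ\sigma,t\circ\tau)\ge\lambda-\varepsilon_n\}$$
has density at least $\frac12e^{-n(r+\varepsilon_n)}$ in $\mathfrak S$. Put $f(x,y):=\log L'(s_x,t_y)$. The average of $J(s\circ\sigma,t\circ\tau)$ over $\Sigma$ equals $\mathbb E_{\kappa_\Sigma p}f-\mathbb E_ue^f+1$, which is at most $I_\Sigma$ by (8). Hence
$$R_\Sigma\le r+2\varepsilon_n,\qquad I_\Sigma\ge\lambda-\varepsilon_n.$$
So $\mathcal S$ matches every point of $\mathcal B$ with error $O(1/\log n)$. This direction uses no noise assumption.

### B.2. From groups to deterministic bottlenecks

Let $G$ be a subgroup and $\theta:=(\zeta\log n)^{1/2}$. We may assume $\theta\le1/6$, since otherwise $\delta\ge1$. Let $G_0\le G$ be given by Lemma 8. As $\kappa_G=\kappa_G\circ\kappa_{G_0}$, data processing gives $I_{G_0}\ge I_G$.

Let $T_X,T_Y$ be the $G_0$-orbits of $X,Y$. By (4), their rate is $r_{G_0}$. By Lemma 7 and (5), this is at most $R_G+C(\theta+1/\log n)(1+R_G)$.

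With $a,b$ as in (7), the distribution $b$ is the average of $a$ over products of orbits. Therefore $\mathbb E_a\log(b/u)=D(b\|u)=I(T_X;T_Y)$, and
$$I_{G_0}=D(a\|b)+I(T_X;T_Y)\le\theta+I(T_X;T_Y).$$
With B.1, this proves (ii).

### B.3. Conclusion of the proof

Let $\Sigma$ be any non-empty set and $\theta:=(\zeta\log^2n)^{1/3}$. Again we may assume $\theta\le1/6$. Apply Lemma 8, remove the resulting subset, and repeat on the remainder until fewer than $|\Sigma|/n$ elements are left. Each application is to a set of rarity at most $R_\Sigma+(\log n)/n$.

The distribution $\kappa_\Sigma p$ is the mixture of the distributions given by the pieces and the remainder. The remainder has weight below $1/n$ and granularity at most $\log n$. By convexity, some piece $\Sigma_0$ satisfies
$$I_{\Sigma_0}\ge I_\Sigma-(\log n)/n.\tag{9}$$
We use its encoders $\mu_{\Sigma_0},\eta_{\Sigma_0}$. By Lemma 7 and (5), their rate is at most $R_\Sigma+C(\theta+1/\log n)(1+R_\Sigma)$.

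Take $a,b$ as in (7). Since $b$ has uniform marginals, the relevance is $\lambda':=D(b\|u)$, and $f:=\log(b/u)$ is at most $\log n$. On $(0,1]$ we have $z\log(1/z)\le1/e$ and $z\log^2z\le4/e^2$. Hence
$$\mathbb E_bf^2\le(\log n)(\lambda'+1/e)+4/e^2\le(\log n)(1+\lambda').$$
Apply (8) to $\gamma f$, where $\gamma:=\theta/\log n$, and use $e^z\le1+z+z^2$ for $z\le1$. This gives
$$\mathbb E_af\le D(a\|b)/\gamma+\lambda'+\theta(1+\lambda').$$
Now $I_{\Sigma_0}=D(a\|b)+\mathbb E_af$, so (7) yields
$$I_{\Sigma_0}\le\lambda'+\theta(1+\lambda')+\frac{2\zeta\log^2n}{\theta^2}\le\lambda'+3\theta(1+\lambda').$$
Either $\lambda'\ge I_\Sigma$, or this inequality and (9) give $\lambda'\ge I_\Sigma-3\theta(1+I_\Sigma)-(\log n)/n$. With B.1, this proves (i). ∎

## Appendix C. Proof of Theorem 4

Apply Lemma 8 to $G$ with $\theta:=5\log\log n/\log n$, obtaining a subgroup $G_0$. Write $O_\omega$ for the $G_0$-orbit of a point, and $O_{\omega,\omega'}$ for that of an ordered pair. For $g$ uniform on $G_0$,
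$$I(g\omega;g\omega')=\log\frac{|O_\omega|\,|O_{\omega'}|}{|O_{\omega,\omega'}|}.$$
Call $\omega$ and $\omega'$ *linked* if this is at least $\log2$. Equivalently, the orbit of $\omega'$ under the stabiliser of $\omega$ has size at most $|O_{\omega'}|/2$.

**The cells.** Linking is symmetric and $G_0$-invariant. Fixed points have no links, and every other point is linked to itself. By (6), each point has at most $d:=\log^2n$ links.

Suppose $\omega$ is linked to $\omega'$, and $\omega'$ to $\omega''$. The stabiliser of $\omega$ sends $\omega''$ to points reachable from $\omega$ by two links, and there are at most $d^2$ of these. Since $|O_{\omega''}|>n^\theta=\log^5n\ge2d^2$, the points $\omega$ and $\omega''$ are linked. Linking is therefore an equivalence relation on the non-fixed points.

Take its classes, and the fixed singletons, as cells. Take the $G_0$-orbits of cells as families. In each family, choose one cell as the template, and identify it with each other cell by an element of $G_0$. Let $H$ be the resulting cellular group.

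**The orbits of $H$.** On any one cell, an element $h\in H$ agrees with an element of $G_0$. So if $x$ and $y$ share a cell, then $h(x,y)\in O_{x,y}$. Otherwise $(x,y)$ and $h(x,y)$ are both unlinked pairs in $O_x\times O_y$. Their $G_0$-orbits each fill more than half of this product, and so coincide.

Thus $H$-orbits lie in $G$-orbits. This gives $\kappa_G=\kappa_G\circ\kappa_H$, and hence $I_H\ge I_G$. It also shows that $H$ preserves every $G$-invariant distribution.

**The size of $H$.** Let $w$ be the number of points in cells of size at least two. The action of $G_0$ on cells has an image of order at most $|H|$ and a kernel of order at most $d^w$. Hence
$$\log|G_0|\le\log|H|+w\log d.\tag{10}$$

Choose one representative $\omega$ in each cell. Its family has at most $n_\omega$ cells, so $\log|H|$ is at most the sum of $\log n_\omega$ over the representatives. At least $w/2$ points are not representatives, and $\sum_{\omega\in\Omega}\log n_\omega\le\log|\mathfrak S|+2n$. Therefore
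$$\log|H|\le\log|\mathfrak S|+2n-\tfrac12\big(\tfrac w2-\sqrt n\big)\log n .$$
With (10), this gives $w(\frac14\log n-\log d)\le n(R_{G_0}+3)$. Substituting this bound on $w$ back into (10),
$$R_H\le R_{G_0}+C\,\frac{\log\log n}{\log n}(1+R_{G_0}).$$
The theorem follows from (5). ∎

## Appendix D. Proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5.** Theorem 2(i) gives encoders of rate at most $R'$ and relevance $\lambda\ge I_\Sigma-\delta(1+I_\Sigma)$. We make them deterministic.

The strong functional representation lemma (Li and El Gamal, 2018) states that for finite variables $(X,T)$ there are a finite variable $Z$ independent of $X$ and maps $\varphi_z$ such that $T=\varphi_Z(X)$ and
$$H(T|Z)\le I(X;T)+\log(1+I(X;T))+C .$$
Apply it to both encoders, with independent $Z,Z'$ and maps $\varphi_z,\psi_{z'}$. Consider the new encoders $T_X':=(Z,\varphi_Z(X))$ and $T_Y':=(Z',\psi_{Z'}(Y))$. Their relevance is the average of $I(\varphi_z(X);\psi_{z'}(Y))$ over $z,z'$, and it is at least $\lambda$ by data processing.

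By Carathéodory's theorem, applied first to $Z$ and then to $Z'$, we can restrict each to three values while preserving this average and both conditional entropies. By concavity of the logarithm, we then have
$$H(T_X')+\frac mnH(T_Y')\le R'+2\log(1+R')+C.\tag{11}$$

Now draw words $(s,t)\sim Q$ for the new encoders, as in B.1. (The replacement made there when $m<\sqrt n$ only affects the constant in (11).) Regard $x\mapsto s_x$ and $y\mapsto t_y$ as deterministic encoders. By (8), their relevance is at least $J(s,t)$. By Gibbs' inequality, their rate is at most
$$\frac1n\sum_x\log\frac1{\alpha(s_x)}+\frac1n\sum_y\log\frac1{\beta(t_y)}.$$
The mean of this quantity is the left side of (11). Its variance is $O(\log^2n/n)$, because each alphabet has at most $3n$ letters. By Lemma 9 and Chebyshev's inequality, some draw has relevance at least $\lambda-\varepsilon_n$ and rate at most the right side of (11) plus $\varepsilon_n$. The group preserving its clusters, as in B.1, is the required $G$. The error $\varepsilon_n$ is absorbed into the constants. ∎

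**Proof of Proposition 6.** Fix an integer $\ell\ge2/\varepsilon$. Let $n$ be a large multiple of $\ell$, and take $\mathcal X=\mathcal Y=\mathbb Z/n\mathbb Z$, represented by $\{0,\dots,n-1\}$. Assign to the pair $(x,y)$ the *class* $(\lfloor x/\ell\rfloor,\,y-x)$. Each class contains $\ell$ pairs.

Give the classes independent uniform signs, forming a matrix $A$. Each row and each column has independent entries, so with high probability all their means are uniformly $o(1)$. Let $\bar A$ be $A$ with its row and column means subtracted and its overall mean added back. Then $p:=u\cdot(1+\bar A/2)$ is fully supported and has uniform marginals. For every $g$, the distance $\|gp-p\|_1$ is, up to $o(1)$, the fraction of pairs whose sign $g$ changes.

The shift $(x,y)\mapsto(x+1,y+1)$ changes the class of a fraction $1/\ell$ of the pairs. This proves (i).

Fix a $g$ that changes the class of at least $n^2/10$ pairs. The number of sign changes has mean at least $n^2/20$, and each of the $n^2/\ell$ signs affects it by at most $2\ell$. By McDiarmid's inequality, it falls below $n^2/40$ with probability at most $e^{-n^2/(3200\ell)}$. A union bound over the $n!^2$ choices of $g$ shows that, with high probability, every such $g$ has $\|gp-p\|_1\ge1/40-o(1)$. Fix a matrix $A$ with all the above properties.

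Let $\|q-p\|_1\le1/100$ and $gq=q$, with $g=(\sigma,\tau)$. Then $\|g^kp-p\|_1\le1/50$ for every $k$. So each $g^k$ keeps more than $90\%$ of the pairs in their class. For these pairs, $\sigma^kx-x$ and $\tau^ky-y$ are congruent to the same integer in $(-\ell,\ell)$.

Two independent variables that agree with probability above $0.9$ both take one common value with probability above $0.9$. Hence there is an integer $t_k$ with $|t_k|<\ell$ such that $\sigma^k$ and $\tau^k$ each shift more than $90\%$ of the symbols by $t_k$.

The permutation $\sigma^{k+1}=\sigma\circ\sigma^k$ shifts more than $80\%$ of the symbols by $t_k+t_1$. As $n>3\ell$, it follows that $t_{k+1}=t_k+t_1$ as integers. The sequence $(t_k)$ is bounded, so $t_1=0$. This proves (ii). ∎
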